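\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\err}{\mathrm{err}}
\begin{document}

\title{Message Length Versus Convergence Rate in Linear Distributed Solvers for Discrete-Time Lyapunov Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast $m$ agents, each holding some rows of $A$ and the matching columns of $Q$, can solve the order-$n$ discrete-time Lyapunov equation $AXA'-X+Q=0$ by a linear iteration. The iteration may use any auxiliary variables, and each agent may compute its coefficient matrices from its own data in any way. Errors are relative and worst-case over $\|A\|\le\rho<1$ and $Q>0$. With $O(n^\gamma)$ numbers per message on a fixed graph of diameter $D$, an error bound $\mathrm{poly}(n)\lambda^k$ valid for all $n$ and all rounds $k$ forces $\lambda\ge\rho^{\gamma/D}$. A solver based on Kronecker lifting attains this value on paths for every even $\gamma\ge2$. Over time-varying connected graphs, long messages can be useless. For every message length of at least $n^2$, accuracy $\epsilon\to0$ takes $(1+o(1))\,m\ln\epsilon/\ln\rho$ rounds in the worst case, provided that $\ln\epsilon/\ln\rho$ tends to infinity and is $o(m)$.
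\end{abstract}

\section{Introduction}

The discrete-time Lyapunov equation (DTLE) $AXA'-X+Q=0$ underlies the standard tests for stability and controllability. When the rows of $A$ belong to different agents, the term $AXA'$ couples the data of every pair of agents. Distributed solvers for $Ax=b$ \cite{mou,vel} therefore do not apply directly, and the usual remedy for such matrix equations is to add variables until the equation separates \cite{zeng,deng}. Jiang, Zeng, Sun and Chen \cite{jiang} added the variable $Y=AX$. Their algorithm exchanges $2n^2$ numbers per message, uses uncoordinated constant step sizes, and converges linearly under switching among finitely many connected graphs.

This raises the question of how much faster a better choice of auxiliary variables, preconditioners or step sizes could be. Counting information does not answer it. A message of $2n^2$ numbers can carry all of $A$ and $Q$, so after $m-1$ rounds every agent could solve the equation alone. Bounds on communicated bits \cite{vww} or on matrix-vector products \cite{dem} thus do not explain why such a solver must keep iterating. What restricts the algorithm of \cite{jiang} is that the agents process their messages \emph{linearly}.

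The closest earlier lower bounds are those for span methods, on fixed networks \cite{as,scaman} and on time-varying ones \cite{kovalev,yk}. That model allows arbitrary scalar coefficients, but it fixes the variables and the operators that may be applied to them. The proofs show that a chain of coordinates is discovered one link at a time. They do not cover a change of formulation, and we shall see that a linear solver with more variables can work on many links at once.

This paper gives bounds for all linear solvers of the DTLE. To our knowledge, they are the first bounds on the rate that do not depend on the formulation. For the class $\|A\|\le\rho<1$, $Q>0$, the contributions are as follows.
\begin{itemize}
\item We prove a lower bound with no span assumption and no limit on local memory. With messages of length $O(n^\gamma)$ on a graph of diameter $D$, no error bound $\mathrm{poly}(n)\lambda^k$ with $\lambda<\rho^{\gamma/D}$ holds for all $n$ and $k$. For messages of the size used in \cite{jiang}, the limit is $\rho^{2/D}$.
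\item We construct a solver that attains this bound on paths for every even $\gamma\ge2$. When the message length $d$ is at least $25n^2$ and $n$ is large, the optimal number of rounds on a path has order $m+m\tau\ln n/\ln d$. Here $\tau=\ln\epsilon/(2\ln\rho)$ for a small target accuracy $\epsilon$.
\item We show that switching can cancel this gain. If $\epsilon\to0$, $\tau\to\infty$ and $\tau=o(m)$, the worst-case number of rounds over sequences of connected graphs is $(2+o(1))m\tau$ for every $d\ge n^2$. The two variables of \cite{jiang}, updated on a different schedule, attain it.
\end{itemize}

Several ingredients are borrowed. The lower bound uses the rank method of communication complexity and algebraic branching programs \cite{ms,nisan}, in the approximate form used for quantum protocols \cite{bdw}, with the inner product as the hard function. Giving alternate links of a chain to distant agents follows \cite{as,scaman}. The rotating star is from \cite{ehk}, and related sequences appear in \cite{kovalev,yk}. The new solver combines Smith's series \cite{smith}, the parallel-in-time idea of treating subintervals simultaneously \cite{niev}, and addition by unitriangular matrices as in \cite{boc}.

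Section \ref{sec:pre} defines the problem and the class of solvers. Section \ref{sec:design} presents the algorithms and states the results, which are proved in Section \ref{sec:proof}. Section \ref{sec:ex} evaluates the bounds in an example, and Section \ref{sec:con} concludes.

\section{Preliminaries \& Problem Description}\label{sec:pre}

\subsection{Mathematical Preliminaries}

We write $A'$ for the transpose, $\|A\|$ for the spectral norm, $\|A\|_F$ for the Frobenius norm and $E$ for an identity matrix. The Kronecker product of $r$ copies of $A$ is $A^{\otimes r}$, with $A^{\otimes0}=1$. A signed permutation matrix has one entry $\pm1$ in each row and column and zeros elsewhere. The rank of a real function $f(u,v)$ on a product of two finite sets is the rank of its table of values. This rank is subadditive, and multiplication by a function of $u$ alone or of $v$ alone does not increase it.

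\subsection{Graph Theory}

There are $m\ge2$ agents. Round $k$ leads from time $k$ to time $k+1$ and uses an undirected graph $\mathcal G_k$, in which agent $i$ has the neighbor set $\mathcal N_{i,k}$. A \emph{walk} from time $s$ to time $t$ is a sequence of agents $i_s,\dots,i_t$ with $i_{k+1}\in\{i_k\}\cup\mathcal N_{i_k,k}$. Its duration is $t-s$. For an integer $D\ge1$, two agents are \emph{$D$-separated} if every walk from either one to the other has duration at least $D$, whenever it starts. A fixed graph of diameter $D$ has such a pair.

If every $\mathcal G_k$ is connected, a vector held by one agent can be \emph{flooded} to all agents in $m-1$ rounds. Each uninformed agent copies it from its informed neighbor of least index, if there is one. Connectivity ensures that the informed set grows in every round.

\subsection{DTLE Problem Description}

Consider
\begin{equation}\label{dtle}
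AXA'-X+Q=0,\qquad A,Q,X\in\mathbb R^{n\times n}.
\end{equation}
As in \cite{jiang}, agent $i$ knows a row block $A_{ri}\in\mathbb R^{n_i\times n}$ and the matching column block $Q_{li}\in\mathbb R^{n\times n_i}$, where $\sum_i n_i=n$. The following assumption holds throughout.

\begin{assumption}\label{ass}
The partition is balanced, that is, $n_i\ge\nu:=\lfloor n/m\rfloor\ge1$. The matrix $Q$ is symmetric positive definite, and $\|A\|\le\rho$ for a given $\rho\in(0,1)$.
\end{assumption}

The unique solution is $X^*=\sum_{t\ge0}A^tQ(A')^t$. Let $X^{[K]}$ be the sum of the terms with $t<K$. Since $X^*-X^{[K]}=A^KX^*(A')^K$,
\begin{equation}\label{tail}
\|X^*-X^{[K]}\|\le\rho^{2K}\|X^*\|.
\end{equation}

We call $(A,Q)$ and $(SAS',SQS')$ \emph{equivalent} if $S$ is a signed permutation matrix that maps the coordinates of each agent to coordinates of the same agent.

\begin{definition}\label{def}
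A \emph{linear solver with message length $d$} has local states $z_{i,k}$ of any finite dimension, messages $y_{ij,k}\in\mathbb R^d$ from $i$ to $j\in\mathcal N_{i,k}$, and estimates $X_{i,k}$, related by
\begin{equation}\label{solver}
\begin{aligned}
y_{ij,k}&=C_{ij,k}z_{i,k},\\
z_{i,k+1}&=F_{i,k}z_{i,k}+\sum_{j\in\mathcal N_{i,k}}G_{ij,k}y_{ji,k},\\
\mathrm{vec}(X_{i,k})&=H_{i,k}z_{i,k}.
\end{aligned}
\end{equation}
The initial state $z_{i,0}$ and the matrices $C_{ij,k},F_{i,k},G_{ij,k},H_{i,k}$ are arbitrary functions of $(A_{ri},Q_{li})$, of the equivalence class of $(A,Q)$, of $\rho$, of the partition and of the whole graph sequence.
\end{definition}

\begin{remark}
Affine updates are included, since a state may contain a constant coordinate. The algorithm of \cite{jiang} is a linear solver with $d=2n^2$. Its variants with momentum, gradient tracking, dual variables, projections onto local solution sets or local preconditioners are also linear solvers.

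Access to the equivalence class only strengthens the lower bounds, and our algorithms do not use it. It gives the solver all eigenvalues and singular values for free. It also gives the step sizes of methods such as conjugate gradients on the normal equations started from zero. Their iterates transform as $X\mapsto SXS'$, so their inner products depend only on the class.
\end{remark}

For a given solver and graph sequence, define
\[
\err(k)=\sup_{A,Q}\ \max_i\frac{\|X_{i,k}-X^*\|}{\|X^*\|},
\]
where the supremum is over the data allowed by Assumption \ref{ass}. For a given graph sequence, $T(\epsilon,d)$ is the least $k$ for which some linear solver with message length $d$ has $\err(k)\le\epsilon$. Its supremum over all sequences of connected graphs is $T_{\rm dyn}(\epsilon,d)$. Finally, put
\[
\tau=\frac{\ln(1/\epsilon)}{2\ln(1/\rho)},
\]
so that $\lceil\tau\rceil$ terms of the series give accuracy $\epsilon$.

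\section{Distributed Solver Design}\label{sec:design}

This section gives two solvers and states the bounds that they attain.

\subsection{Problem Reformulation}

The idea is to cut a long product into $p$ pieces and to grow all of them at both ends simultaneously. If the pieces were stored separately, joining them would be a nonlinear operation. If their Kronecker product is stored, joining them is linear. Indeed, matrix multiplication is multilinear, so for each $r$ there is a unique linear map $\mu:\mathbb R^{n^r\times n^r}\to\mathbb R^{n\times n}$ with
\[
\mu(M_1\otimes\cdots\otimes M_r)=M_1\cdots M_r .
\]

Fix an integer $p\ge1$, let $g=\lfloor p/2\rfloor$ and $h=\lceil p/2\rceil$, and put
\[
L=A^{\otimes h}\otimes(A')^{\otimes g},\qquad
R=A^{\otimes g}\otimes(A')^{\otimes h},\qquad
\hat Q=E^{\otimes(h-1)}\otimes Q\otimes E^{\otimes g}.
\]
Set $(\hat Q_1,\hat Q_2)=(\hat Q,E^{\otimes p})$ for odd $p$, and $(\hat Q_1,\hat Q_2)=(E^{\otimes p},\hat Q)$ for even $p$. Then $L^s\hat Q_1R^s\hat Q_2$ equals
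\begin{align*}
&(A^{2s})^{\otimes g}\otimes\big(A^sQ(A')^s\big)\otimes\big((A')^{2s}\big)^{\otimes g}&&\text{for odd }p,\\
&(A^{2s})^{\otimes(g-1)}\otimes\big(A^{2s}Q\big)\otimes\big((A')^{2s}\big)^{\otimes g}&&\text{for even }p.
\end{align*}
In both cases,
\begin{equation}\label{lift}
\mu(L^s\hat Q_1R^s\hat Q_2)=A^{ps}Q(A')^{ps}.
\end{equation}

\subsection{Distributed Algorithms}

\emph{Lifted solver.} Start from $Z_0=\hat Q_1$ and $U_0=V_0=0$, and iterate
\begin{equation}\label{alg}
\begin{aligned}
Z_{s+1}&=LZ_sR,\\
U_{s+1}&=U_s+\mu(Z_s\hat Q_2),\\
V_{s+1}&=\sum_{r=0}^{p-1}A^rU_s(A')^r .
\end{aligned}
\end{equation}
The variables travel in one packet. A \emph{sweep} is a trip of the packet through all agents, starting where the previous sweep ended. It takes $\ell$ rounds, where
\begin{equation}\label{ell}
\ell=\begin{cases}
m-1&\text{on a fixed path},\\
2(m-1)&\text{on any fixed connected graph},\\
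(m-1)^2&\text{on any sequence of connected graphs}.
\end{cases}
\end{equation}
In the three cases the packet moves from end to end, traverses a spanning tree, or is flooded from each agent to the next. Section \ref{sec:up} shows how one sweep computes $Z_0$ and each later sweep executes one step of \eqref{alg}. Each agent outputs the latest $V_s$ that it has seen, and zero before it has seen one.

\emph{Flooding solver.} This solver keeps the variables $X$ and $Y=AX$ of \cite{jiang}. All agents start with $X=0$ and repeat two phases of $m-1$ rounds each.
\begin{enumerate}
\item Agent $i$ computes the row block $A_{ri}X$ of $Y$, and all blocks are flooded.
\item Agent $i$ computes the column block $YA_{ri}'+Q_{li}$ of the new $X$, and all blocks are flooded.
\end{enumerate}
This is Smith's iteration. The set of blocks held by an agent depends only on the graph sequence, so the solver has the form \eqref{solver} with $d=n^2$. If the graphs are not known in advance, a header of $m$ bits identifies these blocks.

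\subsection{Convergence Properties}

The first theorem holds for every graph sequence and every linear solver.

\begin{theorem}\label{thm:low}
Suppose that two agents are $D$-separated. Let $K\ge2$ be an integer, and let $q\ge2$ be a power of two with $(K+1)q\le\nu$. Every linear solver with message length $d$ satisfies
\begin{equation}\label{cond}
\err(k)>\frac{\rho^{2K}}6\qquad\text{whenever}\qquad(1+mDd)^{\lfloor k/D\rfloor}\le\frac12\,q^{2K-2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:up}
For every integer $p\ge1$ and each case of \eqref{ell}, the lifted solver is a linear solver with message length at most $(5n)^{2p}$, and
\[
\err(k)\le\rho^{2p(\lfloor k/\ell\rfloor-3)}\qquad\text{for all }k\ge0 .
\]
\end{theorem}

Fix $m$, $\rho$ and a graph sequence. Call $\lambda\in(0,1)$ \emph{attainable with exponent $\gamma>0$} if, for every $n\ge m$, some linear solver with message length $O(n^\gamma)$ satisfies $\err(k)\le c_n\lambda^k$ for all $k$, where $c_n$ grows at most polynomially in $n$.

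\begin{corollary}\label{cor:rate}
If two agents are $D$-separated, every $\lambda$ attainable with exponent $\gamma$ satisfies $\lambda\ge\rho^{\gamma/D}$. On a fixed path, for $\gamma=2,4,6,\dots$, the least attainable value is exactly
\[
\lambda=\rho^{\gamma/(m-1)} .
\]
\end{corollary}

\begin{remark}
Definition \ref{def} prescribes no edge weights, whereas \cite{jiang} requires doubly stochastic adjacency matrices. A ring of $m\ge3$ agents with weights $1/2$ meets that requirement and has $D=\lfloor m/2\rfloor$. Since it contains a spanning path, Theorems \ref{thm:low} and \ref{thm:up} determine the best $\ln(1/\lambda)$ on it within a factor of two for even $\gamma$.
\end{remark}

The next theorem concerns dynamic networks. Its lower bound does not depend on $d$.

\begin{theorem}\label{thm:dyn}
\begin{itemize}
\item[(i)] On every sequence of connected graphs, the flooding solver satisfies $\err(k)\le\rho^{2\lfloor k/(2m-2)\rfloor}$.
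\item[(ii)] For every integer $K$ with $1\le K<m/2$, there is a periodic sequence of stars on which every linear solver, of any message length, satisfies
\[
\err(k)>\frac{\rho^{2K}}4\qquad\text{whenever}\qquad k<(2K-1)(m-2K+1).
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:rounds}
Let $\epsilon\le1/36$ and $\tau\ge4$. The constants in $\Theta(\cdot)$ below are absolute.
\begin{itemize}
\item[(i)] On a fixed path, if $n\ge(m\tau)^2$ and $d\ge25n^2$, then
\[
T(\epsilon,d)=\Theta\Big(m+m\tau\,\frac{\ln n}{\ln d}\Big).
\]
\item[(ii)] If $\epsilon\to0$, $\tau\to\infty$ and $\tau/m\to0$, then $T_{\rm dyn}(\epsilon,d)=(2+o(1))m\tau$, uniformly in $n\ge m$ and $d\ge n^2$.
\item[(iii)] If $m\ge4$, then $\min_dT_{\rm dyn}(\epsilon,d)=\Theta(m\min\{m,\tau\})$. In contrast, $\min_dT(\epsilon,d)\le8(m-1)$ on every fixed connected graph.
\end{itemize}
\end{corollary}

\section{Theoretical Proof}\label{sec:proof}

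\subsection{Proof of Theorem \ref{thm:low}}

We need three lemmas. The first shows that the output of a linear solver has low rank as a function of the data of two distant agents.

\begin{lemma}\label{lem:rank}
Let agents $a$ and $b$ be $D$-separated. Consider mutually equivalent instances indexed by pairs $(u,v)$ in a product of two finite sets. Suppose that the data of $a$ depend only on $u$, the data of $b$ depend only on $v$, and all other data are fixed. Then every entry of $X_{a,k}$ has rank at most $(1+mDd)^{\lfloor k/D\rfloor}$.
\end{lemma}

\textbf{Proof:}
Stack the messages sent by $a$ in round $t$ into $\alpha_t\in\mathbb R^{md}$, padding with zeros. Define $\beta_t$ likewise for $b$.

The agents other than $b$ form a linear system with inputs $\beta_0,\beta_1,\dots$. Its coefficients and initial state depend only on $u$. When \eqref{solver} is unrolled, $\beta_s$ contributes to $z_{a,t}$ only along walks from $b$ at time $s$ to $a$ at time $t$. Such a walk requires $s\le t-D$. Hence every entry of $\alpha_t$ and of $X_{a,t}$ has the form
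\begin{equation}\label{rec}
f(u)+\sum_{0\le s\le t-D}\phi_s(u)'\beta_s(u,v),\qquad \phi_s(u)\in\mathbb R^{md}.
\end{equation}
By symmetry, every entry of $\beta_t$ has the same form with coefficients depending only on $v$ and with $\alpha_s$ in place of $\beta_s$.

Put $c=mDd$. We show by induction on $j=\lfloor t/D\rfloor$ that all these entries have rank at most $(1+c)^j$. For $j=0$ the sum in \eqref{rec} is empty. In general it involves only times with $\lfloor s/D\rfloor<j$, and each value of $\lfloor s/D\rfloor$ accounts for at most $c$ scalar terms. The rank is therefore at most $1+c\sum_{i=0}^{j-1}(1+c)^i=(1+c)^j$.
$\hfill\square$

Next we place a product of $2K$ matrices inside $X^*$. Let $K,q\ge1$, and let $B_1,\dots,B_{2K}$ be $q\times q$ signed permutation matrices. Choose disjoint index sets $I_{-K},\dots,I_K$ of size $q$, each contained in the rows of a single agent. Write $M_{j,l}$ for the submatrix of $M$ on $I_j\times I_l$. Let $A$ vanish except for
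\begin{equation}\label{inst}
A_{j,j-1}=\omega_jB_{K+j},\qquad A_{-j,-j+1}=\omega_jB_{K+1-j}',\qquad j=1,\dots,K,
\end{equation}
where $\omega_1=\rho/\sqrt2$ and $\omega_j=\rho$ for $j\ge2$. Let $Q=\Pi+(1-\rho^2)E$, where $\Pi$ is the coordinate projection onto $I_0$. Each $B_t$ occurs in exactly one block row, and we say that the owner of that row \emph{holds} $B_t$.

\begin{lemma}\label{lem:inst}
For fixed index sets, all instances \eqref{inst} are equivalent. They satisfy $\|A\|\le\rho$, $Q>0$, $\|X^*\|\le2$ and
\[
X^*_{K,-K}=\kappa\,B_{2K}\cdots B_1,\qquad\kappa=(1-\rho^2/2)\rho^{2K}>\rho^{2K}/2 .
\]
\end{lemma}

\textbf{Proof:}
Let $A^0$ be the matrix obtained when every $B_t=E$. Define a block diagonal $S$ by $S_{0,0}=E$ and, for $j=1,\dots,K$,
\[
S_{j,j}=B_{K+j}S_{j-1,j-1},\qquad S_{-j,-j}=B_{K+1-j}'S_{-j+1,-j+1},
\]
with the identity on all other coordinates. Then $A=SA^0S'$ and $Q=SQS'$, which proves equivalence.

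Clearly $Q>0$. Each block row of $A$ has at most one nonzero block, so $A'A$ is block diagonal. Its blocks are $\rho^2E$ or $0$, and hence $\|A\|\le\rho$.

The matrix $A^t\Pi(A')^t$ has norm at most one. It is supported on the rows and columns $I_t\cup I_{-t}$ for $t\le K$ and vanishes for $t>K$. These supports are disjoint, so the sum over $t$ has norm at most one. The term $(1-\rho^2)E$ of $Q$ contributes at most $(1-\rho^2)\sum_t\rho^{2t}=1$. Thus $\|X^*\|\le2$.

Finally, block rows $K$ and $-K$ of $A^t$ vanish for $t>K$. For $t\le K$ they are supported on $I_{K-t}$ and $I_{t-K}$, respectively. As $Q$ is diagonal, only $t=K$ contributes to $X^*_{K,-K}$. Therefore
\[
X^*_{K,-K}=(2-\rho^2)\frac{\rho^{2K}}2\,(B_{2K}\cdots B_{K+1})(B_1'\cdots B_K')',
\]
which is the stated expression.
$\hfill\square$

The third lemma makes this product compute an inner product over the two-element field $\mathbb F_2$. The number of bits in it determines the constant in Corollary \ref{cor:rate}.

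\begin{lemma}\label{lem:had}
Let $q=2^w$ and $K\ge2$, and let $u,v$ range over $(\mathbb F_2^w)^{2K-2}$. Index the standard basis $e_z$ of $\mathbb R^q$ by $z\in\mathbb F_2^w$. There are signed permutation matrices $B_1,\dots,B_{2K}$, with $B_t$ depending only on $u$ for odd $t$ and only on $v$ for even $t$, such that
\[
B_{2K}\cdots B_1e_0=(-1)^{u\cdot v}e_0 .
\]
\end{lemma}

\textbf{Proof:}
For $1\le t\le2K-2$, put $(\xi_t,\eta_t)=(u_t,v_t)$ if $t$ is odd and $(\xi_t,\eta_t)=(v_t,u_t)$ if $t$ is even. Put $\xi_t=\eta_t=0$ for all other $t$. Define
\[
B_te_z=(-1)^{\eta_{t-1}\cdot(z+\xi_{t-2})}\,e_{z+\xi_{t-2}+\xi_t}.
\]
The vectors $\xi_{t-2},\eta_{t-1},\xi_t$ depend only on $u$ for odd $t$ and only on $v$ for even $t$. Moreover,
\[
B_te_{\xi_{t-2}+\xi_{t-1}}=(-1)^{\eta_{t-1}\cdot\xi_{t-1}}\,e_{\xi_{t-1}+\xi_t}.
\]
Apply this identity for $t=1,\dots,2K$. The first and last basis vectors are both $e_0$, and the exponents add up to $\sum_t\eta_t\cdot\xi_t=u\cdot v$.
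$\hfill\square$

\textbf{Proof of Theorem \ref{thm:low}:}
Let $a$ and $b$ be $D$-separated. Use \eqref{inst} with the matrices of Lemma \ref{lem:had}. Let $a$ own $I_0$ and hold the $B_t$ with odd $t$, and let $b$ hold those with even $t$. This is possible because $(K+1)q\le\nu$.

By Lemmas \ref{lem:inst} and \ref{lem:had}, one fixed entry of $X^*$ has the table $\kappa W$, where $W=[(-1)^{u\cdot v}]$ has order $N=q^{2K-2}$. Let $\hat W$ be the table of the same entry of $X_{a,k}$. By Lemma \ref{lem:rank} and the condition in \eqref{cond}, $\hat W$ has rank at most $N/2$.

Let $P$ be the orthogonal projection onto the kernel of $\hat W$. Since $W'W=NE$,
\[
\|\kappa W-\hat W\|_F^2\ge\|\kappa WP\|_F^2=\kappa^2N\,\mathrm{tr}P\ge\kappa^2N^2/2 .
\]
So for some $(u,v)$ the error in this entry is at least $\kappa/\sqrt2$. The spectral norm dominates every entry, and $\|X^*\|\le2$. Hence $\err(k)\ge\kappa/(2\sqrt2)>\rho^{2K}/6$.
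$\hfill\square$

\subsection{Proof of Theorem \ref{thm:up}}\label{sec:up}

Call $M\in\mathbb R^{n\times n}$ \emph{additive} if $M=\sum_iM^{(i)}$, where agent $i$ knows $M^{(i)}$. The matrices $A$, $A'$, $Q$ and $E$ are additive. The next lemma shows that one sweep applies any number of additive Kronecker factors.

\begin{lemma}\label{lem:sweep}
Let $M_1,\dots,M_r,P_1,\dots,P_r$ be additive, and let the first agent of a sweep hold $Z\in\mathbb R^{n^r\times n^r}$. Using local linear maps and a packet of $(2n)^{2r}$ numbers, the sweep delivers
\[
(M_1\otimes\cdots\otimes M_r)\,Z\,(P_1\otimes\cdots\otimes P_r)'
\]
to its last agent.
\end{lemma}

\textbf{Proof:}
For additive $M$, put
\[
\tilde M^{(i)}=\begin{bmatrix}E&0\\M^{(i)}&E\end{bmatrix},\qquad
J_0=\begin{bmatrix}E\\0\end{bmatrix},\qquad
J_1=\begin{bmatrix}0\\E\end{bmatrix}.
\]
Multiplying the matrices $\tilde M^{(i)}$ adds their lower left blocks. Thus $J_1'\big(\prod_i\tilde M^{(i)}\big)J_0=M$ for every order of the factors.

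The first agent forms the packet $J_0^{\otimes r}Z(J_0^{\otimes r})'$. Each agent $i$, exactly once during the sweep, multiplies the packet by $\bigotimes_j\tilde M_j^{(i)}$ on the left and by $(\bigotimes_j\tilde P_j^{(i)})'$ on the right. The last agent then multiplies by $(J_1^{\otimes r})'$ on the left and by $J_1^{\otimes r}$ on the right. The mixed-product rule for Kronecker products gives the claim.
$\hfill\square$

\textbf{Proof of Theorem \ref{thm:up}:}
By Lemma \ref{lem:sweep}, the first sweep computes $Z_0$ from $E^{\otimes p}$. Sweep number $s+2$ executes step $s$ of \eqref{alg} as follows. Two applications of the lemma, run side by side, give $LZ_sR$ and $Z_s\hat Q_2$. For $0\le r<p$, write $r=2c+\delta$ with $\delta\in\{0,1\}$. Then $A^rU_s(A')^r$ is the image under $\mu$ of
\[
\big(A^{\otimes c}\otimes A^\delta\otimes(A')^{\otimes c}\big)
\big(E^{\otimes c}\otimes U_s\otimes E^{\otimes c}\big)
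\big(A^{\otimes c}\otimes(A')^\delta\otimes(A')^{\otimes c}\big).
\]
The middle matrix is linear in $U_s$, and there are $2c+1\le p$ Kronecker factors. So $p$ further applications of the lemma in the same sweep give $V_{s+1}$. The packet also carries $U_s$ and $V_s$ unchanged, and every agent copies $V_s$. All operations are linear, and the packet has at most $(p+4)(2n)^{2p}\le(5n)^{2p}$ entries.

By \eqref{lift}, $U_s=\sum_{j<s}A^{pj}Q(A')^{pj}$, and hence $V_{s+1}=X^{[ps]}$. After $\sigma=\lfloor k/\ell\rfloor\ge3$ complete sweeps, every agent outputs $V_{\sigma-2}=X^{[p(\sigma-3)]}$ or a later partial sum. The bound follows from \eqref{tail}. For $\sigma<3$ the output is zero and the bound is trivial.
$\hfill\square$

\subsection{Proof of Theorem \ref{thm:dyn}}

(i) After $s$ pairs of phases every agent holds $X^{[s]}$, so \eqref{tail} applies.

(ii) Designate $2K$ agents as \emph{holders}. Denote the other $r=m-2K\ge1$ agents by $o_0,\dots,o_{r-1}$, with indices taken modulo $r$. Let $\mathcal G_k$ be the star centered at $o_k$.

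We first check that any two holders are $(r+1)$-separated. A walk that leaves a holder in round $s$ is at $o_s$ at time $s+1$. Suppose that it is in $\{o_s,\dots,o_{s+j-1}\}$ at time $s+j$, where $j<r$. None of these agents is the current center $o_{s+j}$, so the walk either stays or moves to $o_{s+j}$. By induction, it reaches no holder before time $s+r+1$. Consequently, a walk that visits all holders has duration at least $(2K-1)(r+1)$.

Use \eqref{inst} with $q=1$. Let $o_0$ own $I_0$, and let the $t$th holder hold the sign $B_t\in\{-1,1\}$. By Lemma \ref{lem:inst}, these instances are equivalent and $X^*_{K,-K}=\kappa\chi$, where $\chi=\prod_tB_t$.

Let $x$ be the corresponding entry of $X_{i,k}$ for any agent $i$. Unrolling \eqref{solver} writes $x$ as a sum over the walks from time $0$ to time $k$ that end at $i$. The term of a walk involves only the initial state and the coefficients of agents on that walk. If $k<(2K-1)(r+1)$, every walk misses a holder, so every term is independent of at least one sign. The average of $\chi x$ over all signs is therefore zero, and the average of $\chi(\kappa\chi-x)$ is $\kappa$. Thus $|\kappa\chi-x|\ge\kappa$ for some choice of signs, which gives $\err(k)\ge\kappa/2>\rho^{2K}/4$.
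$\hfill\square$

\subsection{Proofs of the Corollaries}

In both proofs, whenever Theorem \ref{thm:low} is applied, $q$ is the largest power of two not exceeding $\nu/(K+1)$.

\textbf{Proof of Corollary \ref{cor:rate}:}
Fix $\gamma_1>\gamma$ and let $n\to\infty$. Take $K=\lceil\ln^2n\rceil$ and $k=D\lfloor2K/\gamma_1\rfloor$. Then $\ln q=(1-o(1))\ln n$ and $\ln(1+mDd)\le(\gamma+o(1))\ln n$. So the condition in \eqref{cond} holds for large $n$, and
\[
\rho^{2K}<6c_n\lambda^{D\lfloor2K/\gamma_1\rfloor}.
\]
Take $2K$th roots. Since $c_n$ is polynomially bounded, the limit gives $\rho\le\lambda^{D/\gamma_1}$. Letting $\gamma_1\to\gamma$ proves the first claim.

The ends of a path are $(m-1)$-separated. For $\gamma=2p$, Theorem \ref{thm:up} gives the matching bound $\err(k)\le\rho^{-8p}\big(\rho^{2p/(m-1)}\big)^k$.
$\hfill\square$

\textbf{Proof of Corollary \ref{cor:rounds}:}
Note that $K\le\tau/2$ implies $\rho^{2K}\ge\sqrt\epsilon\ge6\epsilon$.

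(i) For the upper bound, take $p=\lfloor\ln d/(2\ln(5n))\rfloor\ge1$. Theorem \ref{thm:up} gives
\[
T(\epsilon,d)\le(m-1)(\lceil\tau/p\rceil+3)\le4m+4m\tau\,\frac{\ln(5n)}{\ln d}.
\]

For the lower bound, take $D=m-1$ and $K=\lfloor\tau/2\rfloor\ge\max\{2,\tau/4\}$. Then $\nu/(K+1)\ge n/(2m\tau)\ge\sqrt n/2\ge4$. Hence $q\ge\max\{4,\sqrt n/4\}\ge n^{1/4}$, and
\[
\tfrac12q^{2K-2}\ge q^{2K-3}\ge q^{K/2}\ge n^{\tau/32}.
\]
Also $1+mDd\le d^2$. By Theorem \ref{thm:low}, $\err(k)\le\epsilon$ forces $d^{2\lfloor k/D\rfloor}>n^{\tau/32}$. As $\lfloor k/D\rfloor$ is an integer,
\[
k\ge(m-1)\max\Big\{1,\frac{\tau\ln n}{64\ln d}\Big\}.
\]

(ii) Theorem \ref{thm:dyn}(i) gives $T_{\rm dyn}(\epsilon,d)\le2(m-1)\lceil\tau\rceil$. Let $K$ be the largest integer with $\rho^{2K}\ge4\epsilon$. Then $K=(1-o(1))\tau$, so $K\to\infty$ and $K=o(m)$. Theorem \ref{thm:dyn}(ii) gives
\[
T_{\rm dyn}(\epsilon,d)\ge(2K-1)(m-2K+1)=(2-o(1))m\tau .
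\]

(iii) Theorem \ref{thm:dyn}(ii) with $K=\min\{\lfloor\tau/2\rfloor,\lfloor m/4\rfloor\}\ge1$ gives $T_{\rm dyn}(\epsilon,d)\ge Km/2$ for every $d$. The flooding solver needs at most $2(m-1)\lceil\tau\rceil$ rounds. The lifted solver with $p=\lceil\tau\rceil$ needs at most $4\ell$ rounds. By \eqref{ell}, this is $4(m-1)^2$ on any sequence of connected graphs and $8(m-1)$ on a fixed connected graph.
$\hfill\square$

\section{Example}\label{sec:ex}

Let $m=1000$, $\rho=1/2$ and $\epsilon=2^{-40}$, so that $\tau=20$. Table \ref{tab} lists the resulting bounds on the number of rounds. The entries are evaluations of the theorems and do not come from simulation. The lower bounds for the path use Theorem \ref{thm:low} with $K=18$ and hold for all sufficiently large $n$. The last row uses Theorem \ref{thm:dyn} with $K=19$ and holds for all $n\ge1000$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|r|r|}
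\hline
Network&Message length&Lower bound&Upper bound\\
\hline
path&$(5n)^2$&16983&22977\\
path&$(5n)^4$&8991&12987\\
path&$(5n)^8$&4995&7992\\
worst sequence of connected graphs&any $d\ge n^2$&35631&39960\\
\hline
\end{tabular}
\caption{Rounds needed by the best linear solver}\label{tab}
\end{table}

On the path, squaring the message length roughly halves the number of rounds. On the worst switching network, no choice of auxiliary variables saves more than $11\%$ of the rounds of the flooding solver.

\section{Conclusion}\label{sec:con}

For linear solvers of the row-partitioned DTLE with $\|A\|\le\rho$ and messages of length $O(n^{2p})$, the best convergence factor on a path is $\rho^{2p/(m-1)}$ among bounds with a prefactor polynomial in $n$. Auxiliary variables can thus accelerate a solver, but only in proportion to the logarithm of the message length. Over the worst switching networks they give no first-order gain beyond $Y=AX$ when $\epsilon\to0$ and $1\ll\tau\ll m$.

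Three questions remain open. The first is the exact factor when $\gamma$ is not an even integer. The second is the exact factor over switching connected graphs on long horizons, which our bounds place between $\rho^{2p/(m-1)}$ and $\rho^{1/(m-1)}$. The third is the asymptotic rate at a fixed $n$ with an unrestricted prefactor, which Theorem \ref{thm:low} does not address because it needs $n$ to grow with the horizon.

\end{document}
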